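# Optimal mixed-integer branching formulations of disjunctive constraints with two and three control variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunctive constraint can be modeled with a constant number of integer variables if their domain is allowed to have holes. Huchette and Vielma build ideal formulations of this kind, using two inequalities for each hyperplane spanned by certain differences of codes. For a union of $d$ faces of a simplex, their best general bound is two integer variables and $4d-6$ inequalities. We show that three integer variables and $2\chi$ inequalities suffice, where $\chi$ is the chromatic number of the intersection graph of the faces. For $d\ge3$, this never exceeds the size of their system under any encoding, and it can be constant when their system has linear size under every encoding. The bound $2\chi$ is exactly optimal in the worst case, however many integer variables are allowed. With two integer variables, the worst-case optimum is $\Theta(\chi\log(d/\chi))$. We also give a three-variable formulation with codes in convex position and a number of inequalities linear in the maximum degree of the intersection graph.

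## 1 Introduction

Let $S=\bigcup_{i=1}^dP^i$ be a union of polytopes. A mixed-integer programming (MIP) formulation of $x\in S$ consists of a linear relaxation and integer *control variables* that select an alternative $P^i$. One would like the relaxation to be ideal, so that its extreme points are feasible, and to have few control variables and few inequalities.

Under ordinary integrality constraints, at least $\log_2d$ control variables are needed in general [12]. The logarithmic formulations of Vielma and Nemhauser [18] attain this bound for special structures. Further constructions come from embeddings [16], biclique covers [8], network representations [11] and junction trees [13]. All of them are subject to the same lower bound.

Huchette and Vielma [7] avoid it by following Bonami et al. [3] and letting the control variables range over an integer set with holes, which is enforced by branching. Their main theorem, later published in [9], gives an explicit ideal formulation for a union of faces of a simplex, once a code has been assigned to each face. From it they obtain two control variables and $4d-6$ general inequalities for every such union. They also obtain constant size for two specific constraints, SOS2 and an annulus. To our knowledge, no better general bound with a bounded number of control variables has appeared.

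We determine the optimal worst-case size for every number of control variables. It is governed by how the alternatives overlap. Our contributions are the following.

- **Three control variables and $2\chi$ inequalities.** We give an explicit ideal formulation from any proper coloring of the intersection graph. Its size is constant whenever each alternative meets a bounded number of others. An optimal coloring is at least as good as every encoding in the theorem of [7].
- **Matching lower bounds.** Additional control variables cannot improve on $2\chi$, even if idealness is dropped. With two control variables, a factor $\log(d/\chi)$ is necessary and sufficient.
- **Small formulations in convex position.** Three control variables still give size independent of $d$ at bounded degree if the relaxation must be a polytope and the codes must be in convex position.

The gain comes from choosing the codes, and from allowing more codes than alternatives. We do not shorten the description of a prescribed embedding. Like the two-variable formulations of [7], ours need branching beyond integrality. We make no claims about running times.

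## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, let $\Delta^n$ be the unit simplex with vertices $\mathbf e^v$, and put $P(T)=\{\lambda\in\Delta^n:\operatorname{supp}(\lambda)\subseteq T\}$. A *combinatorial disjunctive constraint* [8] is a constraint $\lambda\in\bigcup_{i=1}^dP(T^i)$, where $\mathcal T=(T^i)_{i=1}^d$ is a family of distinct nonempty sets with union $[n]$. Every union of polytopes is a linear image of such a set, through convex multipliers on the extreme points.

We call the $T^i$ *alternatives*. The family is *irredundant* if no alternative contains another. The *intersection graph* $G$ has vertex set $[d]$ and an edge $\{i,j\}$ whenever $i\neq j$ and $T^i\cap T^j\ne\emptyset$.

We use the notions of [7, Definitions 1 and 3], with the constraint $\lambda\in\Delta^n$ always present.

**Definition 1.** A *formulation* of $\mathcal T$ with $r$ control variables is a rational polyhedron $R\subseteq\Delta^n\times\mathbb R^r$ together with a finite set $H\subset\mathbb R^r$ of *codes*, such that
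$$\operatorname{Proj}_\lambda\{(\lambda,z)\in R:z\in H\}=\bigcup_{i=1}^dP(T^i).$$
It is *ideal* if $\emptyset\ne\operatorname{ext}(R)\subseteq\mathbb R^n\times H$. Its *size* is the number of general inequalities, meaning those that are not bounds on a single variable. The equation $\sum_v\lambda_v=1$ is not counted, and any other equation counts as two inequalities.

All our constructions have $H\subset\mathbb Z^r$. The lower bounds do not assume this.

### 2.1 Embeddings with additional codes

A finite set $H$ is in *convex position* if $H=\operatorname{ext}(\operatorname{Conv}(H))$. The embedding approach [16, 7] assigns one code to each alternative. It works equally well if further codes are assigned to faces of the alternatives.

**Lemma 1.** *Let $H$ be a rational set in convex position, and let $H_1,\dots,H_n\subseteq H$ be nonempty. Put $Q_v=\operatorname{Conv}(H_v)$ and $U(h)=\{v:h\in H_v\}$. Suppose that each $U(h)$ is contained in an alternative, and that each alternative is contained in some $U(h)$. Then*
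$$R=\operatorname{Conv}\Big(\bigcup_v\{\mathbf e^v\}\times Q_v\Big)=\Big\{(\lambda,z):\lambda\in\Delta^n,\ z\in\sum_v\lambda_vQ_v\Big\}$$
*and $H$ form an ideal formulation of $\mathcal T$.*

*Proof.* The two expressions agree because each $Q_v$ is convex. Each $h\in H$ is extreme in $\operatorname{Conv}(H)$, so $(\lambda,h)\in R$ if and only if $\operatorname{supp}(\lambda)\subseteq U(h)$. Every extreme point of $R$ has the form $(\mathbf e^v,h)$ with $h\in H_v$. ∎

The Minkowski sum description is the classical Cayley trick [6, 17]. We call a formulation from Lemma 1 a *refined embedding*.

### 2.2 Summary of main results

The result we improve is the following.

**Theorem A** (Huchette and Vielma [7, Theorem 1], [9, Theorem 1]). *Let $H=(h^i)_{i=1}^d$ be distinct codes in convex position, and let $C=\{h^j-h^i:\{i,j\}\in E(G),\ i<j\}$. Suppose that $\dim\operatorname{span}(C)=\dim\operatorname{aff}(H)$, as holds when $G$ is connected. Let $b^1,\dots,b^\Gamma$ be normals of the linear hyperplanes spanned by $C$ in $\operatorname{span}(C)$. Then $(\lambda,z)\in\Delta^n\times\operatorname{aff}(H)$ and the $2\Gamma$ inequalities*
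$$\sum_v\lambda_v\min_{i:v\in T^i}b^k\cdot h^i\ \le\ b^k\cdot z\ \le\ \sum_v\lambda_v\max_{i:v\in T^i}b^k\cdot h^i\qquad\forall k\in[\Gamma]$$
*describe $\operatorname{Conv}(\bigcup_iP(T^i)\times\{h^i\})$, and so give an ideal formulation.*

Let $\mu_r(d,\chi)$ be the least $m$ such that every constraint with at most $d$ alternatives and a $\chi$-colorable intersection graph has an ideal formulation with $r$ control variables and size at most $m$.

**Theorem 1.** *If $G$ is $\chi$-colorable, then $\mathcal T$ has an ideal formulation with three control variables and size $2\chi$. Moreover, for all $d\ge2\chi\ge4$,*
$$\mu_1(d,\chi)=\infty,\qquad\mu_2(d,\chi)=\Theta\big(\chi\log(d/\chi)\big),\qquad\mu_r(d,\chi)=2\chi\quad\forall r\ge3,$$
*with absolute implied constants.*

The three-variable formulation has an unbounded relaxation, and its codes are not in convex position. Boundedness costs a factor of two (Remark 1). Convex position can also be restored.

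**Theorem 2.** *If $G$ has maximum degree at most $\delta$, where $\delta\ge1$, then $\mathcal T$ has a refined embedding with three control variables and size $O(\delta)$. For each even $\delta$, some such constraint requires size at least $\delta+2$ in every formulation.*

These results compare with Theorem A as follows.

1. **[Proposition 2]** If $d\ge3$, the chromatic number and the maximum degree of $G$ are at most $\Gamma$, for every encoding.
2. **[Section 4.2]** For some constraints, Theorem 1 gives size $4$, while every encoding has $2\Gamma\ge d$. For some constraints of bounded degree, both theorems give constant size, while every encoding has $\Gamma\ge d^{1/6-o(1)}$.
3. **[Proposition 3]** With two control variables, the bound $4d-6$ of [7] improves to $O(\chi\log(2d/\chi))$.

## 3 Encodings and a branching scheme

### 3.1 Lexicographic branching

A *branching scheme* [7, Definition 6] receives a polyhedron $Q$ and a point $\hat z\in Q\setminus H$. It returns disjoint polyhedra $Q^1,Q^2\subseteq Q$ that avoid $\hat z$ and together contain $Q\cap H$. For any finite $H$ we may take
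$$Q^1=\operatorname{Conv}\{h\in Q\cap H:h<_{\rm lex}\hat z\},\qquad Q^2=\operatorname{Conv}\{h\in Q\cap H:h>_{\rm lex}\hat z\}.$$
The points lexicographically below $\hat z$ form a convex set, as do those above it. This gives the required properties.

After one step, $Q$ is the convex hull of its codes. From then on, both children contain a code, and so both have fewer codes than $Q$. The process therefore terminates. This is a direct extension of the moment curve scheme of [7], and it makes all the formulations below mixed-integer branching formulations in the sense of that paper.

### 3.2 An encoding along lines

Take $M=d^2$ and $x_k=(4k+1)M$. Define
$$h(k,i,x)=\big(x,\ kx-2Mk^2-i,\ kx-2Mk(k+1)+i^2\big),$$
$$H^{\rm ln}=\{h(k,i,x):k\in[\chi],\ i\in[d],\ x\in\mathbb Z,\ |x-x_k|<2M\}.$$
For fixed $k$ and $i$, these codes lie on a line with direction $(1,k,k)$. For fixed $k$, the $d$ lines are parallel and pass through a copy of the moment curve.

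The ranges of $x$ for different $k$ are disjoint, so wide splits [3] on $z_1$ determine $k$. Once $k$ is fixed, the moment curve branching of [7] determines $i$.

## 4 Optimal mixed-integer branching formulations

Throughout this section, $c:[d]\to[\chi]$ is a proper coloring of $G$. It need not be optimal.

### 4.1 Three control variables

Each $v$ lies in at most one alternative of color $k$. Let $\ell_k(v)$ be the index of that alternative if there is one. Otherwise, let $\ell_k(v)$ be the index of any alternative containing $v$. In both cases $v\in T^{\ell_k(v)}$. Put
$$\alpha_k(\lambda)=\sum_v\ell_k(v)\lambda_v,\qquad\beta_k(\lambda)=\sum_v\ell_k(v)^2\lambda_v.$$

**Proposition 1.** *Together with $H^{\rm ln}$, the following system is an ideal formulation of $\mathcal T$:*
$$\begin{aligned}
z_2&\ge kz_1-2Mk^2-\alpha_k(\lambda)&&\forall k\in[\chi],\\
z_3&\ge kz_1-2Mk(k+1)+\beta_k(\lambda)&&\forall k\in[\chi],\\
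x_1&\le z_1\le x_\chi,\qquad\lambda\in\Delta^n.
\end{aligned}\tag{1}$$

*Proof.* Let $R$ be the polyhedron (1). For fixed $\lambda$, write $f_k(z_1)$ and $g_k(z_1)$ for the two right-hand sides, and put $f=\max_kf_k$ and $g=\max_kg_k$. For $k<\chi$, the lines $f_k,f_{k+1}$ cross at $s_k$ and the lines $g_k,g_{k+1}$ cross at $t_k$, where
$$s_k=(4k+2)M+\alpha_{k+1}-\alpha_k,\qquad t_k=(4k+4)M+\beta_k-\beta_{k+1}.$$
All $\alpha_k$ and $\beta_k$ lie in $[1,M]$. Hence, for every $\lambda$,
$$x_k<s_k<x_k+2M=x_{k+1}-2M<t_k<x_{k+1}.\tag{2}$$
So the breakpoints of $f$ are the $s_k$, and those of $g$ are the $t_k$. Put $t_0=x_1$ and $s_\chi=x_\chi$. Then
$$f=f_k\ \text{ and }\ g=g_k\quad\text{on }[t_{k-1},s_k],\qquad\text{and this interval contains }x_k.\tag{3}$$

We first check validity. Suppose $(\lambda,h(k,i,x))\in R$. The two inequalities of index $k$ read $\alpha_k\ge i$ and $\beta_k\le i^2$. Therefore
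$$\sum_v\lambda_v(\ell_k(v)-i)^2=\beta_k-2i\alpha_k+i^2\le0.$$
Every $v\in\operatorname{supp}(\lambda)$ thus has $\ell_k(v)=i$, and so $\lambda\in P(T^i)$.

Conversely, take $\lambda\in P(T^i)$ and $k=c(i)$. Then $\alpha_k=i$ and $\beta_k=i^2$. By (3), $h(k,i,x_k)=(x_k,f(x_k),g(x_k))$, so this code is feasible for $\lambda$.

We now check idealness. The fiber of $R$ over $\lambda$ is
$$\{z:x_1\le z_1\le x_\chi,\ z_2\ge f(z_1),\ z_3\ge g(z_1)\}.$$
Its extreme points are $(\xi,f(\xi),g(\xi))$, where $\xi$ is an endpoint or a breakpoint. By (3), they are the points
$$\pi(\lambda)=(\xi,f_k(\xi),g_k(\xi)),\qquad k\in[\chi],\quad\xi\in\{t_{k-1},s_k\}.$$
Each such map $\pi$ is affine in $\lambda$, and its value lies in the fiber for every $\lambda$.

The polyhedron $R$ is nonempty and contains no line, so it has an extreme point. If $(\lambda,z)$ is extreme, then $z=\pi(\lambda)$ for one of these maps. Since
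$$(\lambda,z)=\sum_v\lambda_v(\mathbf e^v,\pi(\mathbf e^v)),$$
we must have $\lambda=\mathbf e^v$ for some $v$. Then $\xi$ is an integer, $|\xi-x_k|<2M$ by (2), and $z=h(k,\ell_k(v),\xi)\in H^{\rm ln}$. ∎

The validity step uses the moment curve identity behind the big-$M$ formulation of [7]. The last step is the standard argument for polyhedra with a common basis structure [2, 17]. What is new is the interlacing (2), which places every extreme point on a line where the validity step applies.

**Remark 1.** Take an integer $Y$ larger than all values of $f$ and $g$ on $[x_1,x_\chi]$, for all $\lambda$. Add the images of the inequalities and the codes under the reflections $z_2\mapsto2Y-z_2$ and $z_3\mapsto2Y-z_3$. The extreme points of each fiber are now the $\pi(\lambda)$ and their mirror images. The same proof gives an ideal formulation of size $4\chi$ whose relaxation is a polytope.

As an example, consider a rectangular grid in which each cell is cut along either diagonal. Color each triangle by the parities of the two coordinates of its cell, and by which of the two triangles of that cell it is. This is a proper 8-coloring, so (1) has 16 general inequalities for every grid size and every choice of diagonals. On a $k\times k$ grid, the moment curve system of [7] has $8k^2-6$. Similarly, the SOS$k$ constraint, whose alternatives are $\{i,\dots,i+k-1\}$, needs at most $2k$ general inequalities.

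### 4.2 Comparison with spanned hyperplanes

**Proposition 2.** *In the setting of Theorem A with $d\ge3$, the chromatic number and the maximum degree of $G$ are both at most $\Gamma$.*

*Proof.* Let $\kappa$ be the number of distinct lines through the origin spanned by vectors of $C$. No three codes are collinear, so $\dim\operatorname{span}(C)\ge2$ and $\kappa\ge2$. A finite vector configuration of rank at least two spans at least as many hyperplanes as lines [14, 19]. Hence $\kappa\le\Gamma$.

Edges of $G$ with a common endpoint have different directions. The directions therefore form a proper edge coloring with $\kappa$ colors, and the maximum degree is at most $\kappa$.

Suppose that the chromatic number exceeds $\kappa$. By Brooks' theorem [4], either $G$ contains $K_{\kappa+1}$, or $\kappa=2$ and $G$ contains an odd cycle. An odd cycle has no proper 2-edge-coloring.

In the remaining case, project the codes of the clique generically to the plane, so that no three become collinear. Let $p$ be a vertex of their convex hull, with neighbors $p'$ and $p''$ on its boundary. The line through $p$ parallel to $p'p''$ meets the hull only in $p$. So the direction of $p'p''$ differs from the $\kappa$ directions at $p$. This gives $\kappa+1$ directions, a contradiction. ∎

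Proposition 2 compares (1) with the system of Theorem A as written, which may contain redundant inequalities. The next example shows a large gap without any redundancy.

For $\chi,N\ge2$, let $\mathcal T_{\chi,N}$ have ground set $[N]^\chi$ and the $\chi N$ alternatives
$$\{v\in[N]^\chi:v_k=j\},\qquad k\in[\chi],\ j\in[N].$$
Give such an alternative the color $k$. The family is irredundant, and two alternatives intersect exactly when their colors differ.

For $\mathcal T_{2,N}$, Proposition 1 gives size 4. Since $G=K_{N,N}$, every encoding has $2\Gamma\ge2N=d$. Each $v$ lies in exactly two alternatives, so the fiber of the embedding over the barycenter of $\Delta^n$ is a zonotope with generators parallel to the vectors of $C$. This zonotope has $2\Gamma$ facets, so none of the $2\Gamma$ inequalities can be dropped.

A gap also occurs at bounded degree. Pach and Pálvölgyi [15] give $d$-vertex graphs of maximum degree 5 for which every straight-line drawing uses $d^{1/6-o(1)}$ slopes. Add a spanning path to make such a graph connected. Realize it as an intersection graph by letting $T^i$ consist of $i$ and its incident edges. A generic planar projection of any encoding is a drawing, so $\Gamma\ge\kappa\ge d^{1/6-o(1)}$. The degree is at most 7, so Proposition 1 gives size at most 16, and Theorem 2 gives constant size as well.

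### 4.3 Two control variables

On the parabola, the chord from $(x,x^2)$ to $(x',x'^2)$ has slope $x+x'$. The moment curve formulation of [7] exploits the small number of such sums. We reduce this number by adding codes that change the label of an alternative one bit at a time.

**Proposition 3.** *Let $p=\max\{1,\lceil\log_2(d/\chi)\rceil\}$. Then $\mathcal T$ has a refined embedding with two control variables and size at most $2\chi(6p+5)$.*

*Proof.* Split the color classes so that each has at most $2^p$ members. This leaves $q\le\chi+d/2^p\le2\chi$ colors, and we still call the coloring $c$. Give each alternative a $p$-bit label $\ell(i)$, with distinct labels inside each class. Put $L=2p+2$ and $W=2\cdot4^p$.

Fix $v$, and order the alternatives containing it cyclically by increasing color. For such an alternative $i$, let $i^-$ and $i^+$ be its predecessor and successor, which may equal $i$. Define words $y_0,\dots,y_{2p+1}$ of $2p$ bits as follows.

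- Start with $y_0=(\ell(i^-),\ell(i))$.
- For $t=1,\dots,2p$, obtain $y_t$ from $y_{t-1}$ by overwriting bit $t$ with bit $t$ of $(\ell(i),\ell(i^+))$.
- Put $y_{2p+1}=y_{2p}$.

Thus $y_p=(\ell(i),\ell(i))$ and $y_{2p+1}=(\ell(i),\ell(i^+))$. Read the words as integers in $[0,W/2)$, and put
$$x(v,i,t)=W\big(Lc(i)+t\big)+(-1)^ty_t.$$
Let $H_v$ consist of the points $(x,x^2)$ for all these values $x$, and let $H=\bigcup_vH_v$. This set is in convex position.

The value $x(v,i,t)$ determines $c(i)$, $t$ and $y_t$. The second half of $y_t$ is $\ell(i)$ if $t\le p$, and the first half is $\ell(i)$ if $t\ge p$. So the value determines $i$, and the corresponding set $U(h)$ lies in $T^i$. Also, $x(v,i,p)$ is the same for all $v\in T^i$. Hence Lemma 1 applies.

Each $Q_v$ is a two-dimensional polygon, with vertices ordered by $(c(i),t)$. Its edges are of two kinds.

- The edge between stages $t-1$ and $t$ of an alternative $i$ is a lower edge, with slope
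$$W(2Lc(i)+2t-1)+(-1)^t(y_t-y_{t-1}).$$
For a given color, this takes at most three values when $t\le2p$, and one value when $t=2p+1$.
- The last word of $i$ equals the first word of $i^+$, and the two occur with opposite signs. The edge joining them has slope
$$W\big(L(c(i)+c(i^+))+2p+1\big).$$
This takes fewer than $2q$ values, each with two possible outer normals.

Together, the $Q_v$ therefore have a set $B$ of at most $q(6p+1)+4q=q(6p+5)$ outer edge normals. Every edge normal of a Minkowski sum of polygons is an edge normal of a summand. So $R$ is described by $\lambda\in\Delta^n$ and
$$b\cdot z\le\sum_v\lambda_v\max_{h\in H_v}b\cdot h\qquad\forall b\in B.\qquad∎$$

### 4.4 Lower bounds

We prove the next three propositions in Section 5.

**Proposition 4.** *Every formulation of $\mathcal T_{\chi,2}$ has size at least $2\chi$. This holds whether or not it is ideal, and for any number of control variables.*

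**Proposition 5.** *The constraint $\mathcal T_{\chi,N}$ has no formulation with one control variable. Every ideal formulation with two control variables has size at least $\frac1{68}(\chi-1)\log_2N$.*

Theorem 1 follows. Its upper bounds are Propositions 1 and 3, where unused control variables are fixed by variable bounds. Its lower bounds are Propositions 4 and 5, the latter with $N=\lfloor d/\chi\rfloor$.

For alternatives of bounded cardinality, such as the simplices of a triangulation in fixed dimension, (1) is optimal up to a constant factor on each individual instance.

**Proposition 6.** *Let $\mathcal T$ be irredundant, with $|T^i|\le s$ for all $i$. If $\mathcal T$ has a formulation with three control variables and size $m$, then a greedy coloring of $G$ uses $O(s(m+1))$ colors.*

## 5 Omitted proofs

### 5.1 Proofs of Propositions 4 and 6

Let $(R,H)$ be a formulation of an irredundant family. Every $\mathbf e^v$ is feasible, so any variable bounds on $\lambda$ follow from $\lambda\in\Delta^n$. Using $\sum_v\lambda_v=1$ to absorb constants, write
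$$R=\{(\lambda,z)\in\Delta^n\times\mathbb R^r:b^k\cdot z\le a^k\cdot\lambda\ \ \forall k\in[m]\}.$$
We call these inequalities *rows*. At most $2r$ of them need to come from bounds on $z$, and those have constant $a^k$. Put
$$K=\operatorname{Proj}_z(R),\qquad Q_v=\{z:(\mathbf e^v,z)\in R\},\qquad R^h=\{\lambda:(\lambda,h)\in R\}.$$
For a face $F$ of $K$, let $U(F)$ be the union of $\operatorname{supp}(\lambda)$ over all $(\lambda,z)\in R$ with $z\in F$.

**Lemma 2.**

*(a) If a code $h$ lies in the relative interior of a face $F$ of $K$, then some point of $R^h$ has support $U(F)$. In particular, $U(F)$ is contained in an alternative.*

*(b) Let $v\in T\in\mathcal T$. There are a code $h$ and a point $\lambda^*\in R^h$ such that $\mathbf e^v\in R^h\subseteq P(T)$ and $\operatorname{supp}(\lambda^*)=T$, and such that every row tight at $(\lambda^*,h)$ satisfies $a^k_u=b^k\cdot h$ for all $u\in T$.*

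*Proof.* (a) The polyhedron $\{(\lambda,z)\in R:z\in F\}$ projects onto $F$, so its relative interior projects onto that of $F$. At a relative interior point, $\lambda$ has support $U(F)$.

(b) The finitely many polytopes $R^h\cap P(T)$ cover $P(T)$. Those of the same dimension as $P(T)$ cover a dense subset, and hence all of it. Choose one that contains $\mathbf e^v$, and take $\lambda^*\in\operatorname{relint}(R^h)$.

The support of $\lambda^*$ contains the support of every point of $R^h$, so it contains $T$. It also lies in an alternative, so it equals $T$ by irredundancy. Thus $R^h\subseteq P(T)$, and the two sets have the same affine hull. A row tight at $(\lambda^*,h)$ is tight on this affine hull, which contains $\mathbf e^u$ for every $u\in T$. ∎

*Proof of Proposition 4.* Say that row $k$ *separates* a pair $(T,u)$ if $a^k$ is constant on the alternative $T$ and $a^k_u$ is smaller than that constant.

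Every pair with $u\notin T$ is separated by some row. Otherwise, with $h$ and $\lambda^*$ from Lemma 2(b), the point $(1-\varepsilon)\lambda^*+\varepsilon\mathbf e^u$ would lie in $R^h$ for small $\varepsilon>0$. There are $2\chi\cdot2^{\chi-1}$ such pairs.

A row with constant $a^k$ separates nothing. We claim that any other row separates at most $2^{\chi-1}$ pairs.

Suppose first that $a^k$ is constant on both alternatives of some color. The two values differ, so $a^k$ is constant on no other alternative. The row then separates exactly $2^{\chi-1}$ pairs.

Otherwise, $a^k$ is constant on exactly $j$ alternatives, and their colors are distinct. These alternatives intersect, so the constants agree. In a separated pair, $u$ must lie outside all $j$ of them. There are at most $j2^{\chi-j}\le2^{\chi-1}$ such pairs.

So at least $2\chi$ rows have nonconstant $a^k$, and each of these is a general inequality. ∎

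*Proof of Proposition 6.* Let $v$ lie in the largest number $\omega$ of alternatives. For each alternative $T\ni v$, Lemma 2(b) gives a code $h_T\in Q_v$.

If $h_T$ and $h_{T'}$ lie in the relative interior of the same face of $Q_v$, then they lie in the relative interior of the same face $F$ of $K$. Lemma 2(a) then gives $T=U(F)=T'$. So $Q_v$ has at least $\omega$ nonempty faces.

A polyhedron in $\mathbb R^3$ defined by at most $m+6$ inequalities has $O(m+1)$ faces, by Euler's formula. Hence $\omega=O(m+1)$. Finally, $G$ has maximum degree at most $s(\omega-1)$. ∎

### 5.2 Proof of Proposition 5

We keep the notation of Section 5.1, with $m$ the number of rows. No alternative is the whole ground set, so by Lemma 2(a) no code lies in $\operatorname{relint}(K)$. By Lemma 2(b), $K$ contains at least $\chi N\ge4$ codes. Hence $\dim K\ge2$, which proves the first claim.

Now let $r=2$ and let the formulation be ideal. Each $\{\mathbf e^v\}\times Q_v$ is a face of $R$. So $Q_v$ has a vertex, and all its vertices are codes on the boundary of $K$. We show that at least half of the elements $v$ can be recovered from $O(m)+\log_2N$ bits.

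**Step 1: Exceptional edges.** Call an edge $E$ of $K$ *exceptional* if it is orthogonal to some $b^k\ne0$ and has a code in its relative interior. There are at most $2m$ exceptional edges. For each, use Lemma 2(a) to choose an alternative $T_E\supseteq U(E)$.

Let $t(v)$ count the exceptional edges $E$ with $v\in T_E$. Each alternative contains a fraction $1/N$ of the ground set. So at least $N^\chi/2$ elements satisfy $t(v)\le4m/N$.

Call a bounded edge of $Q_v$ *loose* if it is a proper subset of $K\cap\Lambda$, where $\Lambda$ is the line containing it. Here $Q_v$ counts as its own edge if it is one-dimensional. One endpoint of a loose edge is relatively interior to $K\cap\Lambda$, and it is a code on the boundary of $K$. Hence $K\cap\Lambda$ is an exceptional edge $E$, and $v\in T_E$.

Distinct edges of $Q_v$ lie on distinct lines, so $Q_v$ has at most $t(v)$ loose edges. Deleting them from the connected graph of vertices and bounded edges of $Q_v$ leaves at most $t(v)+1$ components.

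**Step 2: Anchored vertices.** Call a number $\theta$ *special* for row $k$ if $a^k$ is identically $\theta$ on some alternative. Each row has at most $N$ special values. Indeed, if $a^k$ is constant on alternatives of two different colors, then it has only one special value, because alternatives of different colors intersect.

Let $J_v$ be the set of rows $k$ for which $a^k_v$ is special and equals $\max_{z\in Q_v}b^k\cdot z$. Call a vertex of $Q_v$ *anchored* if its normal cone contains two linearly independent vectors $b^k$ with $k\in J_v$.

Let $T$ be an alternative that is not among the $T_E$. We claim that
$$v\in T\iff\text{some anchored vertex }h\text{ of }Q_v\text{ satisfies }\bigcup_{\lambda\in R^h}\operatorname{supp}(\lambda)=T.\tag{4}$$
The implication from right to left holds because $\mathbf e^v\in R^h$.

For the converse, take $h$ and $\lambda^*$ from Lemma 2(b). The rows tight at $(\lambda^*,h)$ belong to $J_v$ and are tight at $(\mathbf e^v,h)$. If their vectors $b^k$ span $\mathbb R^2$, then $h$ is the required vertex.

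Otherwise, $h\pm\varepsilon w\in K$ for some $w\ne0$ orthogonal to all these vectors and some $\varepsilon>0$. Since $h$ is a boundary point, one of the vectors is nonzero, and $h$ is relatively interior to an edge $E$ of $K$ parallel to $w$. This edge is exceptional and $T\subseteq U(E)\subseteq T_E$. Then $T=T_E$, contrary to the choice of $T$.

**Step 3: Counting.** Define the *type* of $v$ to consist of the following four sets:

1. the rows $k$ for which $b^k$ is an outer normal of an edge of $Q_v$;
2. the rows among these for which that edge is loose;
3. the set $J_v$;
4. the exceptional edges $E$ with $v\in T_E$.

There are at most $2^{5m}$ types.

All $Q_v$ have the same recession cone, and each outer edge normal of $Q_v$ is a positive multiple of some $b^k$. So the type determines the normal fan of $Q_v$. It therefore determines the graph of $Q_v$, the direction of each edge, which edges are loose, and which vertices are anchored.

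Fix a type. An anchored vertex lies on two crossing lines $b^k\cdot z=a^k_v$, where the two rows are fixed by the type and the right-hand sides are special. As a boundary point of $K$, it is an endpoint of the intersection of $K$ with at least one of these lines. It thus has at most $4N$ possible positions.

A bounded edge that is not loose is a full chord of $K$, so its direction and one endpoint determine its other endpoint. Hence the position of one vertex determines all positions in its component from Step 1. The anchored vertices together have at most $(4N)^{t(v)+1}$ possible positions.

By (4) and the fourth part of the type, these data determine which alternatives contain $v$. They therefore determine $v$. Using $4N\le4^N$, we obtain
$$\tfrac12N^\chi\le2^{5m}(4N)^{1+4m/N}\le4N\cdot2^{13m}.$$

Let $m'$ be the size of the formulation. We may assume $m\le m'+4$. Also $m'\ge1$, since otherwise $R$ is a product and every $\lambda\in\Delta^n$ is feasible. Hence
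$$(\chi-1)\log_2N\le13m+3\le13m'+55\le68m'.\qquad∎$$

### 5.3 Proof of Theorem 2

The lower bound is Proposition 4, because the intersection graph of $\mathcal T_{\chi,2}$ has degree $2\chi-2$.

For the upper bound, we first place the vertices and edges of $G$ on a short line. The argument uses the local lemma much as in frugal coloring [5]. We have not optimized the constants.

**Lemma 3.** *There is a map $c:V(G)\cup E(G)\to[800\delta]$ that is odd on vertices and even on edges, with two properties. The value of each edge lies strictly between the values of its endpoints. Edges with a common endpoint have different values.*

*Proof.* Put $q=200\delta$, and choose $\varphi(i)\in[q]$ independently and uniformly for each vertex $i$. For a vertex $i$ and a set $J$ of $t\ge1$ of its neighbors, let $A_{i,J}$ be the event that $|\varphi(j)-\varphi(i)|\le t$ for all $j\in J$. Its probability is at most $(3t/q)^t$. Give it the weight $x_A=(12t/q)^t<1$.

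For each $t$, a given vertex is involved in at most
$$\binom\delta t+\delta\binom{\delta-1}{t-1}=(t+1)\binom\delta t\le\Big(\frac{2e\delta}t\Big)^t$$
of these events. The total weight of the events involving it is therefore at most $\sum_{t\ge1}(24e/200)^t<1/2$.

The event $A=A_{i,J}$ involves $t+1$ vertices. Taking the product over events $B$ that share a vertex with $A$, we get
$$x_A\prod_B(1-x_B)\ge x_A2^{-(t+1)}\ge x_A4^{-t}\ge\Pr(A).$$
This is the hypothesis of the general Lovász local lemma [1, Lemma 5.1.1], so some $\varphi$ avoids all the events.

Call $|\varphi(i)-\varphi(j)|$ the *length* of the edge $\{i,j\}$. For each $t\ge1$, every vertex meets fewer than $t$ edges of length at most $t$. In particular, all lengths are positive.

Put $c(i)=4\varphi(i)-1$, and assign values to the edges in order of nondecreasing length. An edge of length $t$ has $2t$ even integers between the values of its endpoints. Fewer than $2t$ of them are already used by adjacent edges, so one is available. ∎

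**Step 1: The codes.** Let $\gamma(x)=(x,x^2,x^2)$, and take a sufficiently small rational $\varepsilon>0$. For each alternative, put $p_i=\gamma(8c(i)+\varepsilon i)$.

For an edge $e=\{i,j\}$ with $c(i)<c(j)$, write $y=8c(e)$ and define
$$w_e^0=\gamma(y-1-\varepsilon i),\qquad w_e^3=\gamma(y+1-\varepsilon j),$$
$$u_e^1=(1,2y-1,2y-3),\qquad u_e^2=(1,2y-1,2y+1),\qquad u_e^3=(1,2y+3,2y+1).$$
These three vectors form a basis, so we can write $w_e^3-w_e^0=\theta_1u_e^1+\theta_2u_e^2+\theta_3u_e^3$. At $\varepsilon=0$ we have $\theta=(\frac12,1,\frac12)$, so the coefficients are positive for small $\varepsilon$. Put
$$w_e^1=w_e^0+\theta_1u_e^1,\qquad w_e^2=w_e^3-\theta_3u_e^3.$$

Choose a rational $Y$ larger than the second and third coordinates of all these points. The *mirror images* of a point are the four points obtained by applying any subset of the reflections $z_2\mapsto2Y-z_2$ and $z_3\mapsto2Y-z_3$.

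The alternatives containing $v$ form a clique of $G$. List them by increasing $c$. Let $\Pi_v$ be the polygonal path that visits their points $p_i$ in this order, passing through $w_e^0,w_e^1,w_e^2,w_e^3$ between consecutive alternatives $i,j$, where $e=\{i,j\}$. Let $H_v$ consist of the mirror images of the listed points of $\Pi_v$, and put $H=\bigcup_vH_v$.

**Step 2: Convex position.** For $\xi\in\mathbb R$ and $0<\rho<1$, let
$$\Phi_{\xi,\rho}(z)=\rho z_2+(1-\rho)z_3-2\xi z_1+\xi^2.$$
Then $\Phi_{\xi,\rho}(\gamma(x))=(x-\xi)^2$. For small $\varepsilon>0$, the points $p_i,w_e^0,w_e^3$ on $\gamma$ are pairwise distinct, because adjacent edges have different values of $c$.

At $\varepsilon=0$, direct calculation gives
$$\Phi_{\xi,1/2}(w_e^1)=(y-1-\xi)(y-\xi),\qquad\Phi_{\xi,1/2}(w_e^2)=(y+1-\xi)(y-\xi).\tag{5}$$
Both values are positive if $|\xi-y|>1$. The second is positive at $\xi=y-1$, and the first is positive at $\xi=y+1$.

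We now expose each unreflected point in a face containing at most two of the points.

- For $p_i=\gamma(\xi)$, take $\rho=\frac12$. Then $\Phi_{\xi,\rho}$ vanishes at $p_i$ and is positive at the other points on $\gamma$. By (5) and continuity, it is positive at every $w_e^1$ and $w_e^2$.
- For $w_e^0=\gamma(\xi)$, take $\rho=\frac12-\varepsilon i$. Then $\Phi_{\xi,\rho}$ is constant in the direction $u_e^1$, so it vanishes at $w_e^0$ and $w_e^1$. It is positive at the other points on $\gamma$. If $e'\ne e$ and $c(e')=c(e)$, then $u^1_{e'}=u^1_e$, so its value at $w_{e'}^1$ equals its positive value at $w_{e'}^0$. At all remaining points it is positive by (5) and continuity.
- For $w_e^3=\gamma(\xi)$, take $\rho=\frac12-\varepsilon j$. Then $\Phi_{\xi,\rho}$ is constant in the direction $u_e^3$. The same argument shows that it vanishes at $w_e^2$ and $w_e^3$ and is positive at all other points.

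Reflecting any of these points strictly increases $\Phi_{\xi,\rho}$. Hence all the unreflected points are distinct, and they are extreme in the convex hull of all mirror images. By symmetry, $H$ is in convex position.

A mirror image of $p_i$ has $U(h)=T^i$. A mirror image of $w^k_{\{i,j\}}$ that lies in $H$ has $U(h)\subseteq T^i\cap T^j$. So Lemma 1 applies.

**Step 3: The inequalities.** The segments from $p_i$ to $w_e^0$ and from $w_e^3$ to $p_j$ have directions $(1,\sigma,\sigma)$, with
$$\sigma=8(c(i)+c(e))-1\qquad\text{and}\qquad\sigma=8(c(e)+c(j))+1,$$
respectively. These slopes are congruent to $\pm7$ modulo 16. The last two coordinates of $u_e^1,u_e^2,u_e^3$ lie within 3 of $16c(e)$ and are nondecreasing in this order.

Consequently, all directions that occur can be listed as $(1,\sigma_k,\tau_k)$ for $k\in[\nu]$, with both $\sigma_k$ and $\tau_k$ nondecreasing. They depend only on the values of $c$ and on sums of two such values, so $\nu=O(\delta)$. Since $c(i)<c(e)<c(j)$, every path $\Pi_v$ uses its directions in the listed order.

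By repeating points, we may write $\Pi_v$ as $\pi^0(v),\dots,\pi^\nu(v)$, where $\pi^k(v)-\pi^{k-1}(v)$ is a nonnegative multiple of $(1,\sigma_k,\tau_k)$. The points $\pi^k(\lambda)=\sum_v\lambda_v\pi^k(v)$ have the same property.

The path through them is therefore the graph $x\mapsto(x,f_\lambda(x),g_\lambda(x))$ over $[\pi^0_1(\lambda),\pi^\nu_1(\lambda)]$ of the convex functions
$$f_\lambda(x)=\max_{k\in[\nu]}\{\pi^k_2(\lambda)+\sigma_k(x-\pi^k_1(\lambda))\},\qquad g_\lambda(x)=\max_{k\in[\nu]}\{\pi^k_3(\lambda)+\tau_k(x-\pi^k_1(\lambda))\}.$$
Consider the system
$$\begin{gathered}
f_\lambda(z_1)\le z_2\le2Y-f_\lambda(z_1),\qquad g_\lambda(z_1)\le z_3\le2Y-g_\lambda(z_1),\\
\pi^0_1(\lambda)\le z_1\le\pi^\nu_1(\lambda),\qquad\lambda\in\Delta^n.
\end{gathered}\tag{6}$$
Expanding the maxima gives $4\nu+2$ inequalities that are linear in $(\lambda,z)$. They hold on every $\{\mathbf e^v\}\times H_v$, and hence on the polytope $R$ of Lemma 1.

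Conversely, fix $\lambda$. The cross-sections of (6) at fixed $z_1$ are rectangles, whose corners vary affinely between consecutive values $\pi^k_1(\lambda)$. So every solution $z$ is a convex combination of mirror images of the $\pi^k(\lambda)$, and these lie in $\sum_v\lambda_vQ_v$.

Thus (6) describes $R$, with size $O(\delta)$. Scaling $z$ by a common denominator makes all codes integral. ∎
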